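\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\Xt}{\widetilde X}
\newcommand{\ah}{\widehat\alpha}
\newcommand{\gh}{\widehat\gamma}
\newcommand{\rh}{\widehat\rho}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Cc}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Lower bounds and sharp thresholds for iterated de-biasing\\ of the Lasso under Gaussian designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Constrained Lasso of Yang (2017) is computed by repeating a de-biasing step, and its first iterate is the de-sparsified Lasso. We determine what $t$ such steps can achieve for one coefficient of an $s$-sparse regression. We assume a Gaussian design with well-conditioned nuisance covariates, $s\log^2p=o(n)$, and penalties a constant factor above the universal level. Our main result is a lower bound for every scheme that starts at the Lasso and makes $t$ corrections linear in Lasso residuals, with non-random penalties and arbitrary design-dependent weights. If $p\ge n^2$ and the intermediate iterates are uniformly consistent, no such scheme is uniformly root-$n$ consistent once $s^{2t+1}\log p\gg n^{2t}$, even for a known, well-conditioned covariance. Yang's iteration, run with the population projection, attains this limit. For $t=1$, this extends to all score vectors the $n^{2/3}$ barrier that Bellec and Zhang found for the ideal score. When the projection is estimated by the node-wise Lasso, we give necessary and sufficient conditions for the uniform efficiency of each iterate. They contain a second family of thresholds, $n^{t/(t+1)}$, for an index of collinearity. The fixed point needs no bound on collinearity if the projection has $o(\sqrt n/\log p)$ non-zero coefficients.
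\end{abstract}

\section{Introduction}
The shrinkage that makes the Lasso \cite{T96} a good estimator also makes it a poor centre for a confidence interval. The usual remedy \cite{ZZ,vdG,JM14} adds to the Lasso coefficient a linear function of the Lasso residual. The weights of this correction, called the score vector, are computed from the design. With $n$ observations, $p$ covariates and sparsity $s$, the corrected estimator is asymptotically normal when $s\log p=o(\sqrt n)$. For an unknown design covariance, this order of sparsity cannot be improved in general \cite{CG}.

More is possible if the covariance is known, or if the projection of the covariate of interest on the other covariates is sparse. Javanmard and Montanari \cite{JM18} then reach $s=o(n/\log^2p)$ for Gaussian designs, under a bound on the $\ell_\infty$ operator norms of inverse submatrices of the covariance. Bellec and Zhang \cite{BZ} show that without a condition of this kind, the correction based on the ideal score can fail beyond $s=n^{2/3}$, up to logarithms. They repair it by a degrees-of-freedom adjustment, which rescales the correction according to the size of the selected model. Such adjustments are also central to \cite{BZ23,CMW}.

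Yang \cite{Y} proposes instead to repeat the correction, refitting the nuisance parameter each time. The fixed point is the Constrained Lasso (CLasso). In the simulations of \cite{Y}, the first iterate over-covers zero coefficients and badly under-covers non-zero ones, and further iterations largely remove both effects. The theory there gives a contraction factor of order $s\sqrt{(\log p)/n}$ and a remainder of the same order for every iterate. The gain is therefore attributed to constants.

In this paper we find how much each iteration gains. With a known, well-conditioned covariance, the $t$th iterate is uniformly efficient exactly when $s^{2t+1}\log p=o(n^{2t})$. Up to logarithms, the admissible sparsity thus grows as
\[
n^{2/3},\quad n^{4/5},\quad n^{6/7},\quad\ldots
\]
Our main theorem shows that no choice of score vectors improves these exponents. The scores may be arbitrary functions of the design and its distribution, may change from step to step, and may act on all earlier residuals. The theorem assumes $p\ge n^2$, non-random penalties and consistent intermediate iterates. To our knowledge it is new even for $t=1$, where the last assumption is vacuous. It is not a bound for all estimators: degrees-of-freedom adjustment and sample splitting lie outside its scope.

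We then analyse the algorithm as it is used in practice, with the node-wise Lasso, and obtain necessary and sufficient conditions for every iterate. Unlike \cite{JM18,BZ}, we let the covariate of interest be nearly collinear with the others. This reveals a second source of bias, which is present even when $s=1$ and produces the coverage pattern seen in \cite{Y}.

The closest earlier work is \cite{BZ}. From it we take the use of sign-consistent examples, and the idea of rotating the score and the noise to create independence. Bounding an iterative method through the degree of a polynomial is classical in optimization \cite{N}. Here the scores may depend on all columns of the design, which we handle by averaging over supports and applying a uniform law of large numbers.

Section~\ref{sec:setup} defines the procedures. Section~\ref{sec:theory} states the main results, and Section~\ref{sec:cover} treats over- and under-coverage. Proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:disc} lists what remains open.

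\section{Iterated de-biasing}\label{sec:setup}
We first recall the algorithm of \cite{Y} for a scalar parameter, then embed it in a larger class, and finally state our assumptions.

\subsection{Motivation}
We observe $X,Y\in\R^n$ and $Z\in\R^{n\times p}$ with
\begin{equation}\label{eq:model}
Y=X\theta^*+Z\gamma^*+w,\qquad X=Z\alpha^*+\tau\xi .
\end{equation}
Here $\tau>0$, the vectors $w$ and $\xi$ are $\mathcal N(0,I_n)$, and $Z,w,\xi$ are independent. The efficient standard error for $\theta^*$ is $1/(\tau\sqrt n)$. Denote the Lasso on $Z$ and its residual by
\[
\gh_\lambda(y)=\arg\min_{\gamma}\Big\{\frac1{2n}\|y-Z\gamma\|^2+\lambda\|\gamma\|_1\Big\},\qquad R_\lambda(y)=y-Z\gh_\lambda(y).
\]
Let $\Xt=X-Z\ah$. Unless stated otherwise, $\ah$ is the node-wise Lasso $\gh_{\lambda_X}(X)$. A CLasso estimator is a solution $\widehat\theta$ of
\begin{equation}\label{eq:classo}
\Xt^TR_\lambda(Y-X\theta)=0 .
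\end{equation}
The algorithm starts at the coefficient $\theta^0$ of $X$ in the Lasso of $Y$ on $(X,Z)$ with penalty $\lambda_0$, and sets
\begin{equation}\label{eq:alg}
\theta^{t+1}=\theta^t+\frac{\Xt^TR_{\lambda_t}(Y-X\theta^t)}{\Xt^TX}.
\end{equation}
The initial Lasso residual is $R_{\lambda_0}(Y-X\theta^0)$, and the node-wise KKT conditions give
\begin{equation}\label{eq:kkt}
\|Z^T\Xt\|_\infty\le n\lambda_X,\qquad \Xt^TX=\|\Xt\|^2+n\lambda_X\|\ah\|_1 .
\end{equation}
Hence $\theta^1$ is exactly the estimator of \cite{vdG}.

A heuristic calculation suggests the speed of \eqref{eq:alg}. Suppose the Lasso keeps selecting, with fixed signs, a set $S$ of size $s$ that contains the support of $\alpha^*$. Let $P_S$ be the projection onto the span of the columns $Z_S$. The update is then affine, with slope
\[
\frac{\Xt^TP_SX}{\Xt^TX}\approx\frac{\lambda_X\|\alpha^*\|_1+\tau^2s/n}{\lambda_X\|\alpha^*\|_1+\tau^2}.
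\]
The term $s/n$ counts degrees of freedom. The term $\lambda_X\|\alpha^*\|_1$ comes from node-wise shrinkage and matters when $\tau$ is small.

\subsection{Linear de-biasing schemes}
A \emph{$t$-step linear scheme} starts at the Lasso coefficient $\theta^0$ and computes
\begin{equation}\label{eq:scheme}
\theta^{i+1}=\theta^0+\sum_{l=0}^{i}m_{il}^TR_{\lambda_l}(Y-X\theta^l),\qquad 0\le i<t,
\end{equation}
with non-random penalties $\lambda_l$. The weights $m_{il}\in\R^n$ are arbitrary measurable functions of $(X,Z)$. They may use $s$ and the true distribution of the design, and no bound is placed on their size.

For $t=1$, this covers the score vectors of \cite{ZZ,vdG,JM14,SS} under any design-based tuning. For larger $t$, it covers \eqref{eq:alg} with any design-based $\ah$. It also covers over-relaxation, momentum and extrapolation with design-based coefficients.

\subsection{Assumptions and a family of examples}
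Write $L=\log p$ and $\ell=\sqrt{L/n}$. Limits are taken as $n\to\infty$. The following two assumptions are in force throughout.

\paragraph{Assumption G:} The rows of $Z$ are i.i.d.\ $\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$ for a fixed $\kappa\ge1$. Moreover, $\mathrm{Var}(X_i)\le1$, $p\ge n$ and $\|\gamma^*\|_0\le s$, where $s\ge1$ and $sL^2=o(n)$.

\paragraph{Assumption T:} Fix $\sqrt2<A_0\le A_1$ and put $\Lambda=[A_0\ell,A_1\ell]$. With probability tending to one, uniformly in the parameters, $\lambda_X/\tau$ and all $\lambda_t$ lie in $\Lambda$. The penalty $\lambda_X$ does not depend on $w$.

\medskip
The choice $\lambda_t=A\ell$, $\lambda_X=A\tau\ell$ with $A>\sqrt2$ qualifies. It still qualifies if the noise levels are replaced by uniformly ratio-consistent estimates, with $\tau$ estimated from the design. We fix $\delta\in(0,1)$ such that $\sqrt2(1+\delta)^2\le(1-\delta)A_0$. Constants $c,C>0$ may depend on $\kappa,A_0,A_1,\delta$, and on $t$ when $t$ is fixed.

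Define
\[
T_t=\tau\sqrt n\,(\theta^t-\theta^*),\qquad W=\frac{\xi^Tw}{\|\xi\|}\sim\mathcal N(0,1),\qquad V^*=\frac{(1+\|\alpha^*\|_1)^2L}{\tau^2}.
\]
We call $V^*$ the \emph{collinearity index}. We say that $\theta^t$ is \emph{uniformly efficient} over a class if $T_t\to\mathcal N(0,1)$ in distribution along every sequence of parameters in the class. All $o_P$ terms are uniform in this sense. For $1\le k\le p$ and $16L\le V\le\infty$, let $\mathcal P(s,k,V)$ consist of the parameters that satisfy Assumption G, $\|\alpha^*\|_0\le k$ and $V^*\le V$. The sizes of $\theta^*$ and $\gamma^*$ are unrestricted.

\paragraph{Example 1:} Let $\Sigma=I_p$, $\tau\le1/2$ and $K=\{1,\ldots,j\}$ with $j\ge1$. For a set $S\supseteq K$ of size at most $s$, put
\[
\alpha^*=\sqrt{(1-\tau^2)/j}\;\one_K,\qquad \theta^*=2/\tau,\qquad \gamma^*=-(2/\tau)\one_S .
\]
All covariates have variance one, $V^*\asymp jL/\tau^2$, and the law of the design does not depend on $S$. For $\tau=1/2$, the covariance of $(X,Z)$ has extreme eigenvalues $1\pm\sqrt3/2$.

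\section{Theory}\label{sec:theory}
We begin with the lower bound and its attainment. We then turn to the node-wise Lasso, first for finitely many steps and then at the fixed point.

\subsection{A lower bound for all linear schemes}
\begin{theorem}\label{thm:lower}
Fix $t\ge1$, and suppose that $p\ge n^2$ and $s\to\infty$. Take the design of Example 1 with $j\le s/2$ and $V^*=o(n)$. There is $c>0$ such that, for all large $n$ and every $t$-step linear scheme with penalties in $\Lambda$, some set $S$ in Example 1 gives
\[
\Pb\Big[\,|T_t|\ge c\sqrt{V^*}\,\Big(\frac sn\Big)^t\quad\text{or}\quad\max_{1\le i<t}\tau|\theta^i-\theta^*|>c\,\Big]\ge c .
\]
For $t=1$ the second alternative is absent.
\end{theorem}

Take $j=\lfloor s/2\rfloor$ and $\tau=1/2$, so that the design is well conditioned and $V^*\asymp sL$. If the intermediate iterates are uniformly consistent, the worst-case error is at least of order $\sqrt{sL}\,(s/n)^t$ standard errors. Uniform root-$n$ consistency therefore fails when $s^{2t+1}L/n^{2t}\to\infty$. The next theorem shows that \eqref{eq:alg} matches this bound.

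\begin{theorem}\label{thm:known}
Fix $t\ge1$. Run \eqref{eq:alg} with $\ah=\alpha^*$ and a single non-random penalty $\lambda\in\Lambda$. Over all parameters with $\tau\ge1/2$, with no sparsity imposed on $\alpha^*$,
\[
|T_t-W|\le C\sqrt{sL}\,(s/n)^t+o_P(1).
\]
The iterate $\theta^t$ is uniformly efficient over this class if and only if $s^{2t+1}L=o(n^{2t})$.
\end{theorem}

\subsection{Convergence analysis with an estimated projection}
\begin{theorem}\label{thm:rate}
Run \eqref{eq:alg} with the node-wise Lasso. In both statements below, the constants and the $o_P$ terms are uniform in $t\ge0$.

(a) If $\min(s,k)L=o(\sqrt n)$ and $V=o(n)$, then over $\mathcal P(s,k,V)$,
\[
|T_t-W|\le C\sqrt V\,(C\rho)^t+o_P(1),\qquad\text{where }\rho=\sqrt{V/n}+s/n .
\]

(b) In Example 1 with $|S|=s$, $jL=o(\sqrt n)$ and $V^*=o(n)$, we have $T_t=W-B_n\rho_n^t+o_P(1)$, where
\[
B_n=(1+o_P(1))\,\frac{\lambda_0}{\ell}\sqrt{V^*},\qquad
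\rho_n=(1+o_P(1))\Big(\frac{\lambda_X\|\alpha^*\|_1}{\tau^2}+\frac sn\Big).
\]
In particular, $B_n\ge\sqrt{V^*}$ and $\rho_n\ge\frac12(\sqrt{V^*/n}+s/n)$ with probability tending to one.
\end{theorem}

Thus $\rho$ is the worst-case order of the contraction factor, until the error falls to $o_P(1)$ standard errors. This determines where each iterate is valid.

\begin{corollary}\label{cor:iff}
Fix $t\ge1$ and run \eqref{eq:alg} with the node-wise Lasso.

(a) The iterate $\theta^t$ is uniformly efficient over $\mathcal P(s,k,V)$ if and only if
\begin{equation}\label{eq:three}
\min(s,k)L=o(\sqrt n),\qquad V=o\big((n/s)^{2t}\big),\qquad V=o\big(n^{t/(t+1)}\big).
\end{equation}

(b) Let $k\le s$. Over the parameters in $\mathcal P(s,k,\infty)$ with $\tau\ge1/2$, the iterate $\theta^t$ is uniformly efficient if and only if $kL=o(\sqrt n)$ and $kL=o((n/s)^{2t})$.
\end{corollary}

The three conditions in \eqref{eq:three} have different origins. The first is the familiar minimax requirement \cite{CG,JM18}. The second reflects the obstruction of Theorem~\ref{thm:lower}. The third comes from node-wise shrinkage, and is examined in Section~\ref{sec:cover}.

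The efficiency result of \cite{Y} takes $\|\alpha^*\|_1$ and $1/\tau$ bounded, which corresponds to $k=p$ and $V\asymp L$. Then \eqref{eq:three} reduces to $sL=o(\sqrt n)$ for every $t$. So the sparsity condition of \cite[Corollary 5]{Y} is sharp, and no gain in admissible sparsity could have appeared in that setting.

Part (b) concerns well-conditioned designs. For example, let $p=n^2$, $k\asymp n^{0.4}$ and $s\asymp n^{0.85}$. The de-sparsified Lasso is then not uniformly efficient, although the sparsity conditions of \cite{JM18} hold. The second iterate is uniformly efficient.

\subsection{Asymptotic normality of the fixed point}
\begin{theorem}\label{thm:limit}
Use the node-wise Lasso, and suppose that one of the following holds:
\[
\text{\rm(S)}\quad kL=o(\sqrt n);\qquad\qquad\text{\rm(D)}\quad sL=o(\sqrt n)\ \text{ and }\ V=o(n).
\]
Then over $\mathcal P(s,k,V)$, with probability tending to one, \eqref{eq:classo} has a solution for every $\lambda\in\Lambda$. Uniformly over all these solutions, $\tau\sqrt n(\widehat\theta-\theta^*)=W+o_P(1)$. Moreover, $\|\Xt\|=(1+o_P(1))\tau\sqrt n$.
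\end{theorem}

Case (S) allows $V=\infty$. With such a sparse projection, the $95\%$ interval $\widehat\theta\pm1.96/\|\Xt\|$ of \cite{Y} is therefore asymptotically exact at any level of collinearity.

\section{Over- and under-coverage}\label{sec:cover}
When degrees of freedom are negligible, the whole trajectory is governed by the observable number
\[
\rh=\frac{n\lambda_X\|\ah\|_1}{\|\Xt\|^2+n\lambda_X\|\ah\|_1}\in[0,1).
\]

\begin{proposition}\label{prop:shrink}
Use the node-wise Lasso, and suppose that $kL=o(\sqrt n)$ and $s=o(\sqrt n)$. Over $\mathcal P(s,k,\infty)$, on the event $\tau|\theta^0-\theta^*|\le\delta$ and uniformly in $t\ge0$,
\[
T_t=\rh^{\,t}\,T_0+(1-\rh^{\,t})\,W+o_P(1).
\]
On the same event, the estimator $\theta^0+\Xt^TR_{\lambda_0}(Y-X\theta^0)/\|\Xt\|^2$ has standardized error $W+o_P(1)$.
\end{proposition}

In this regime the de-sparsified Lasso retains a fraction $\rh$ of the Lasso error. The effect of iterating to convergence is to replace the denominator $\Xt^TX$ by $\|\Xt\|^2$.

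\paragraph{Example 2:} Nearly collinear columns with cancelling coefficients are a known bad case for the Lasso; see \cite{ZWJ}. Let $\Sigma=I_p$, $s=k=1$, $\tau\to0$, and
\[
\alpha^*=\sqrt{1-\tau^2}\,e_1,\qquad\gamma^*=-\theta^*\alpha^*,\qquad|\theta^*|\le\delta\min(1/\tau,\ \ell/\tau^2).
\]
We check in Section~\ref{sec:pfprop} that, with probability tending to one, the initial Lasso is identically zero and
\begin{equation}\label{eq:ex2}
T_0=-\tau\sqrt n\,\theta^*,\qquad \ell/\tau\le\rh/(1-\rh)\le C\ell/\tau .
\end{equation}
Proposition~\ref{prop:shrink} then has three consequences for the intervals $\theta^t\pm1.96/\|\Xt\|$. In each case the CLasso interval is asymptotically exact, by Theorem~\ref{thm:limit}.
\begin{enumerate}
\item Let $\tau^2=\delta\ell$ and $\theta^*=1$. Then $T_1\le-c\sqrt L+O_P(1)$, so the coverage of the de-sparsified Lasso tends to zero. Dividing its correction by $1-\widehat s/n$, with $\widehat s$ the selected model size, does not help, since $\widehat s=0$. On the other hand, $T_2-W=O_P((L^3/n)^{1/4})+o_P(1)$.
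\item Let $\tau=\ell$, so that $\rh\ge1/2$. If $\theta^*=0$, then $|T_1|\le|W|/2+o_P(1)$ and the first interval over-covers. If $\theta^*=1$, the coverage of every fixed iterate tends to zero.
\item Let $\tau\le\ell$ and $\theta^*=\delta/\tau$. Since $\log(1/\rh)\le\tau/\ell$, the coverage tends to zero for all $t\le(\ell/4\tau)\log n$. As $\tau$ may be arbitrarily small, no iteration count depending only on $(n,p)$ suffices over $\mathcal P(1,1,\infty)$.
\end{enumerate}

As an informal check, outside our asymptotic assumptions, consider the Toeplitz simulation of \cite{Y} with $(n,p)=(100,500)$. There $\tau^2\approx0.105$ and $\|\alpha^*\|_1\approx0.994$. Substituting these values and $\lambda_X=\tau\sqrt{2L/n}$ gives $\rh\approx0.52$. If the Lasso sets the coefficient $-2$ to zero, the predicted bias of the first iterate is about $1.04$. The root mean squared error reported in \cite[Table 2]{Y} is $1.035$.

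\section{Proofs}\label{sec:proofs}
We argue along an arbitrary sequence of parameters, and write w.h.p.\ for ``with probability tending to one''. The four lemmas stated next are proved at the end of the section.

\subsection{Notation and lemmas}
All Lasso solutions below are almost surely unique, and $R_\lambda$ is the Euclidean projection onto the polyhedron $\{r:\|Z^Tr\|_\infty\le n\lambda\}$ \cite{T13,TT}. Put
\[
a=\alpha^*/\tau,\quad\widehat a=\ah/\tau,\quad z=\Xt/\tau,\quad\lambda_x=\lambda_X/\tau,\quad u_t=T_t/\sqrt n,\quad q=\sqrt{V/n}.
\]
For $u=\tau(\theta-\theta^*)$, the vector $Y-X\theta$ equals $y_u=Z(\gamma^*-ua)+w-u\xi$. Define
\[
f_\lambda(u)=w-u\xi-R_\lambda(y_u),\quad g_\lambda(u)=\frac{z^TR_\lambda(y_u)}n,\quad D=\frac{z^T(Za+\xi)}n,\quad D_0=\frac{z^T\xi}n .
\]
Then \eqref{eq:classo} reads $g_\lambda(u)=0$, and \eqref{eq:alg} becomes
\begin{equation}\label{eq:rec}
u_{t+1}=u_t+\frac{g_{\lambda_t}(u_t)}{D},\qquad g_\lambda(u)=\fr{z^Tw}{n}-D_0u-\frac{z^Tf_\lambda(u)}n .
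\end{equation}

We work on the following events, each of which holds w.h.p.
\begin{itemize}
\item[(E1)] $\|h\|\le C(\|Zh\|/\sqrt n+\ell\|h\|_1)$ for all $h\in\R^p$.
\item[(E2)] $\max_i\|Z_i\|^2\le(1+\delta)n$, and $\|Z_J\|_{\rm op}^2\le Cn$ whenever $|J|\le n/L$.
\item[(E3)] $\|Z^Tw\|_\infty,\|Z^T\xi\|_\infty\le\sqrt2(1+\delta)n\ell$, and $\|w\|^2,\|\xi\|^2\le(1+\delta)n$.
\end{itemize}
Here $Z_i$ is the $i$th column. Event (E1) follows from \cite[Theorem 1]{RWY}, for any Gaussian design whose covariance has bounded diagonal and smallest eigenvalue bounded away from zero. The other two follow from Gaussian tail bounds and union bounds. By (E3) and the choice of $\delta$, the polyhedron
\[
\Cc=\{\epsilon:\|Z^T\epsilon\|_\infty\le(1-\delta)A_0n\ell\}
\]
contains $\xi$, and contains $w-u\xi$ whenever $|u|\le\delta$.

The first lemma is a standard oracle inequality, in the spirit of \cite{BRT}.

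\begin{lemma}\label{lem:lasso}
Let $b\in\R^p$, $\epsilon\in\Cc$, $\lambda\in\Lambda$ and $h=\gh_\lambda(Zb+\epsilon)-b$. For any index set $J$ with $|J|L=o(n)$,
\[
\|Zh\|^2/n+\ell\|h\|_1\le C\big(|J|\ell^2+\ell\|b_{J^c}\|_1\big).
\]
\end{lemma}

\begin{lemma}\label{lem:stein}
Condition on $Z$ satisfying (E1) and (E2). Fix $\mu\in\R^n$, $\lambda\in\Lambda$ and $|u|\le1$, and put $F(\epsilon)=\epsilon-R_\lambda(\mu+\epsilon)$. Suppose that $\|F\|^2\le\bar sL$ on $\Cc$, where $\bar s\ge1$ and $\bar sL=o(n)$. With probability at least $1-p^{-20}$, either $w-u\xi\notin\Cc$ or
\[
|\xi^TF(w-u\xi)|\le C\big(|u|\bar s+\sqrt{\bar s}\,L\big).
\]
\end{lemma}

\begin{lemma}\label{lem:explicit}
In Example 1 with $V^*=o(n)$, let $Q=I-P_S$ and $v=nZ_S(Z_S^TZ_S)^{-1}\one$. W.h.p.,
\begin{gather}
R_\lambda(y_u)=Qw-uQ\xi-\lambda v\quad\text{for all }|u|\le\delta,\ \lambda\in\Lambda,\label{eq:res}\\
u_0=\frac{\xi^TQw-\lambda_0\xi^Tv-(\lambda_0/\ell)\sqrt{nV^*}}{\xi^TQ\xi}.\label{eq:u0}
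\end{gather}
Moreover, $T_0=-(1+o_P(1))(\lambda_0/\ell)\sqrt{V^*}$, and $\xi^Tf_\lambda(u)=-u|S|+o_P(\sqrt n)$ uniformly in $|u|\le\delta$ and $\lambda\in\Lambda$.
\end{lemma}

\begin{lemma}\label{lem:lin}
Use the node-wise Lasso and assume (S) or (D). Set $\eta=s/n$ in case (S) and $\eta=q$ in case (D). The following hold uniformly in $\lambda\in\Lambda$ and in the stated ranges of $u$.
\begin{itemize}
\item[(a)] $\|z\|^2/n$ and $D_0$ are $1+o_P(1)$, and $z^Tw/\sqrt n=W+o_P(1)$. W.h.p., $\|\widehat a\|_1\le C\|a\|_1$ and $|D-D_0|\le C\ell\|a\|_1$.
\item[(b)] In case (S), $\|\widehat a-a\|_1\le Ck\ell$ w.h.p., and $D_0=\|z\|^2/n+o_P(n^{-1/2})$. Also $z^Tf_\lambda(u)=\xi^Tf_\lambda(u)+o_P(\sqrt n)$ for $|u|\le\delta$.
\item[(c)] $|z^Tf_\lambda(u)|/n\le C\eta|u|+o_P(n^{-1/2})$ for $|u|\le\delta$.
\item[(d)] W.h.p., $\mathrm{sign}(u)\,g_\lambda(u)\le-\delta/2$ for $|u|\ge\delta$.
\end{itemize}
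\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}
Put $s_0=\lfloor s/(2t+2)\rfloor$, so that $s_0\to\infty$. We use supports $S=K\cup S'$, where $S'$ is disjoint from $K$ and has size $rs_0$ for a \emph{level} $r\in\{1,\ldots,t+1\}$. Then $|S|\le s$. We absorb the factor $\tau$ into the weights $m=(m_{il})$.

Let $\phi=Q\xi$, and let $\widetilde u_0$ be the right side of \eqref{eq:u0}. Define the surrogate iterates
\begin{equation}\label{eq:sur}
\widetilde u_{i+1}=\widetilde u_0+\sum_{l\le i}m_{il}^T\big(Qw-\widetilde u_l\phi-\lambda_lv\big).
\end{equation}
By Lemma~\ref{lem:explicit}, on an event of probability tending to one that does not depend on the weights,
\begin{equation}\label{eq:agree}
\max_{1\le i<t}|u_i|\le\delta\quad\Longrightarrow\quad u_t=\widetilde u_t .
\end{equation}

Let $v_0=nZ_K(Z_K^TZ_K)^{-1}\one$ and $B=(\lambda_0/\ell)\sqrt{nV^*}+\lambda_0\xi^Tv_0$. Since $\lambda_0\xi^Tv_0=O_P(\sqrt{jL})$, we have $B\ge\sqrt{nV^*}$ and $\|\xi\|^2\le2n$ w.h.p. We condition on a value of $(Z_K,\xi)$ with these two properties. In the first three steps, $m$ is a fixed array.

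\paragraph{Step 1: symmetry.} Let $G=(I-P_K)Z_{S'}$. The matrices $G$ and $P_KZ_{S'}$ are independent centred Gaussian matrices. The vector $v$ is the unique element of the span of $Z_S$ with $Z_S^Tv=n\one$. Hence $v=v_0+v_1$, where
\[
v_1=G(G^TG)^{-1}\big(n\one-(P_KZ_{S'})^Tv_0\big).
\]
Replacing $(G,w)$ by $(-G,-w)$ preserves the joint law and the projection $Q$, and changes the sign of $(Qw,v_1)$. Given $\phi$, the surrogate $\widetilde u_t$ is an affine function of $(Qw,v_1)$. Let $\bar u_i$ be the value of $\widetilde u_i$ when this pair is set to zero. At each level we then have
\begin{equation}\label{eq:sym}
\Pb\big[\,|\widetilde u_t|\ge|\bar u_t|\;\big|\;\phi\,\big]\ge1/2 .
\end{equation}

\paragraph{Step 2: a polynomial with a fixed constant term.} Put $\Pi_i(\phi)=\bar u_i\,\xi^T\phi$. By \eqref{eq:u0} and \eqref{eq:sur},
\[
\Pi_0=-B,\qquad\Pi_{i+1}(\phi)=-B-\sum_{l\le i}\Big\{\Pi_l(\phi)\,m_{il}^T\phi+\lambda_l\,(m_{il}^Tv_0)\,\xi^T\phi\Big\}.
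\]
So, whatever the weights, $\Pi_t$ is a polynomial on $\R^n$ of degree at most $t$ with $\Pi_t(0)=-B$.

Write $N=n-j$ and $\xi_\perp=(I-P_K)\xi$. The range of $Q$ is a uniformly random subspace of codimension $rs_0$ in the $N$-dimensional orthogonal complement of the span of $Z_K$. Since $\xi_\perp^T\phi=\|\phi\|^2$, rotation invariance gives
\[
\phi=\beta\xi_\perp+\sqrt{\beta(1-\beta)}\,\|\xi_\perp\|\,\vartheta,\qquad1-\beta\sim\mathrm{Beta}\Big(\frac{rs_0}2,\frac{N-rs_0}2\Big).
\]
Here $\vartheta$ is independent of $\beta$, and is uniform on the unit sphere orthogonal to $\xi$ and the columns of $Z_K$. Its odd moments vanish. Therefore $\bar\Pi(\beta)=\E_\vartheta\Pi_t(\phi)$ is a polynomial in $\beta$ of degree at most $t$, with $\bar\Pi(0)=-B$. This polynomial is the same at every level.

\paragraph{Step 3: some level has a large error.} The $t+1$ intervals
\[
I_r=\{\beta:|N(1-\beta)-rs_0|\le s_0/4\}
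\]
lie in $[0,1]$ and are at distance at least $s_0/(2N)$ from each other. For any points $\beta_r\in I_r$, Lagrange interpolation gives
\[
B=|\bar\Pi(0)|\le(t+1)(2N/s_0)^t\max_r|\bar\Pi(\beta_r)| .
\]
Take $\beta_r$ to minimize $|\bar\Pi|$ on $I_r$. It follows that for some $r$ we have $|\bar\Pi|\ge cB(s/n)^t$ throughout $I_r$. At this level, $N(1-\beta)$ has mean $rs_0$ and variance at most $2rs_0$. Thus $\beta\in I_r$ with probability at least $1/2$ for large $n$.

A polynomial $P$ of degree at most $t$ on a sphere satisfies $\|P\|_{L^4}\le3^{t/2}\|P\|_{L^2}$ under the uniform probability measure \cite{Be}. By the Paley--Zygmund inequality, $|P|\ge\|P\|_{L^2}/2\ge|\E P|/2$ with probability at least $(9/16)9^{-t}$. Apply this to $\vartheta\mapsto\Pi_t(\phi)$, given $\beta$, and use \eqref{eq:sym} and $0<\xi^T\phi\le2n$. If the level is drawn uniformly, we obtain constants $c_1,c_2>0$ such that, for \emph{every} fixed $m$,
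\begin{equation}\label{eq:pop}
\Pb\big[\,|\widetilde u_t|\ge\varepsilon_n\;\big|\;Z_K,\xi\,\big]\ge c_1,\qquad\text{where }\varepsilon_n=c_2\sqrt{V^*/n}\,(s/n)^t .
\end{equation}

\paragraph{Step 4: weights that depend on the design.} Choose $M=\lfloor p/s\rfloor$ disjoint groups of $(t+1)s_0$ indices outside $K$. For group $\nu$, draw an independent uniform level $r_\nu$ and an independent copy $w_\nu$ of $w$. Let $S_\nu'$ consist of the first $r_\nu s_0$ indices of the group. Given $(Z_K,\xi)$, the variables $\omega_\nu=(r_\nu,Z_{S_\nu'},w_\nu)$ are i.i.d.

For each $\omega$, the surrogate $\widetilde u_t(\omega;m)$ is a polynomial of degree at most $t$ in the $nt(t+1)/2$ entries of $m$. A class of sets defined by two inequalities, each polynomial of degree at most $t$ in $d$ real parameters, has VC dimension at most $2d\log_2(24t)$ \cite[Theorem 8.3]{AB}. The sets $\{\omega:|\widetilde u_t(\omega;m)|\ge\varepsilon_n\}$ therefore have VC dimension at most $Cn$.

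By the Vapnik--Chervonenkis inequality, the empirical frequencies of these sets differ from their probabilities by $O_P(\sqrt{n\log M/M})$, uniformly in $m$. Since $p\ge n^2$, we have $n\log M/M\le CsL/n\to0$. Together with \eqref{eq:pop}, this shows that w.h.p.
\[
\inf_m\ \frac1M\sum_{\nu=1}^M\one\big\{|\widetilde u_t(\omega_\nu;m)|\ge\varepsilon_n\big\}\ge\frac{c_1}2 .
\]
We may now substitute the actual weights $m(X,Z)$, because the design $(X,Z)$ is the same for all candidate supports. Take expectations over all the variables. The levels are independent of the design and the noise, so some non-random group and level satisfy $\Pb[|\widetilde u_t|\ge\varepsilon_n]\ge c_1/3$. For the corresponding $S$, the implication \eqref{eq:agree} proves the theorem with $c=\min(c_1/4,c_2,\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:known}}
Here $z=\xi$ and $a^T\Sigma a\le3$. Hence $\|Za\|\le2\sqrt n$ w.h.p., $D-D_0=\xi^TZa/n=O_P(n^{-1/2})$ and $D=1+o_P(1)$.

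The covariance of $(X,Z)$ has smallest eigenvalue bounded away from zero, and $X^Tw=o_P(n\ell)$. So (E1) and Lemma~\ref{lem:lasso} also apply to the full design. They give $|u_0|\le u_{\max}:=C\sqrt s\,\ell$ w.h.p. Note that $u_{\max}\to0$ and $\sqrt n\,u_{\max}\to\infty$.

Let $|u|\le u_{\max}$ and $\mu=Z(\gamma^*-ua)$. As $R_\lambda$ is $1$-Lipschitz, Lemma~\ref{lem:lasso} gives, for $\epsilon\in\Cc$,
\[
\|\epsilon-R_\lambda(\mu+\epsilon)\|\le\|\epsilon-R_\lambda(Z\gamma^*+\epsilon)\|+|u|\,\|Za\|\le C\sqrt{sL}.
\]
Apply Lemma~\ref{lem:stein} with $\bar s=Cs$ on a grid of mesh $1/n$. The function $u\mapsto\xi^Tf_\lambda(u)$ is $Cn$-Lipschitz. Thus w.h.p.\ $|\xi^Tf_\lambda(u)|\le C(|u|s+\sqrt sL)$ for all $|u|\le u_{\max}$. By \eqref{eq:rec},
\[
|T_{i+1}-W|\le C(s/n)|T_i|+o_P(1)\qquad\text{whenever }|u_i|\le u_{\max}.
\]
By induction, the iterates stay in this range w.h.p.\ and satisfy the asserted bound. This also proves sufficiency.

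For necessity, take Example 1 with $j=s$ and $\tau=1/2$, so that $V^*\asymp sL$. Lemma~\ref{lem:explicit} and \eqref{eq:rec} give $T_{i+1}=sT_i/(nD)+W+o_P(1)$. Consequently
\[
T_t=W-(1+o_P(1))(\lambda/\ell)\sqrt{V^*}\,(s/n)^t+o_P(1).
\]
This converges to $\mathcal N(0,1)$ only if $\sqrt{sL}\,(s/n)^t\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}
(a) Splitting the sequence according to whether $k\le s$, we may assume (S) or (D). The KKT conditions of the initial Lasso bound the inner product of its residual with every column of $(X,Z)$ by $n\lambda_0$. Since $z=X/\tau-Z\widehat a$, Lemma~\ref{lem:lin}(a) gives w.h.p.
\[
|g_{\lambda_0}(u_0)|\le\lambda_0\big(1/\tau+\|\widehat a\|_1\big)\le Cq\to0 .
\]
Lemma~\ref{lem:lin}(d) now forces $|u_0|<\delta$. By \eqref{eq:rec} and Lemma~\ref{lem:lin}(c), $(D_0-C\eta)|u_0|\le Cq+O_P(n^{-1/2})$. As $V\to\infty$, we obtain $|T_0-W|\le C\sqrt V$ w.h.p.

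Next, $|D-D_0|\le Cq$, $D=1+o_P(1)$ and $\rho W=o_P(1)$. So \eqref{eq:rec} and Lemma~\ref{lem:lin} yield
\[
|T_{t+1}-W|\le C\rho\,|T_t-W|+o_P(1)\qquad\text{whenever }|u_t|\le\delta,
\]
with an error term that does not depend on $t$. Since $C\rho\le1/2$ for large $n$, induction keeps all iterates in $[-\delta,\delta]$ w.h.p.\ and proves the bound.

(b) Case (S) holds with $k=j$. By \eqref{eq:kkt} and Lemma~\ref{lem:lin}(b), $D-D_0=\lambda_x\|a\|_1+o_P(n^{-1/2})$. By Lemmas~\ref{lem:explicit} and~\ref{lem:lin}(b), $z^Tf_\lambda(u)=-us+o_P(\sqrt n)$ for $|u|\le\delta$. Put $\rho_n=(\lambda_x\|a\|_1+s/n)/D$, which is $o_P(1)$. Then \eqref{eq:rec} gives
\[
T_{t+1}-W=\rho_n(T_t-W)+o_P(1)\qquad\text{whenever }|u_t|\le\delta .
\]
Iterate as in (a), and read off $B_n=W-T_0$ from Lemma~\ref{lem:explicit}. The final inequalities follow from $\lambda_0,\lambda_x\ge\sqrt2\,\ell$ and $\|\alpha^*\|_1\ge\sqrt3/2$. \qed

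\subsection{Proof of Corollary~\ref{cor:iff}}
The last two conditions in \eqref{eq:three} are together equivalent to $\sqrt V\rho^t\to0$. Sufficiency in (a) thus follows from Theorem~\ref{thm:rate}(a).

Suppose that $\sqrt V\rho^t$ is bounded away from zero along a subsequence. This remains true when $V$ is replaced by $V'=\min(V,n^{t/(t+1)})$, and $V'\ge16L$ for large $n$. In Example 1, take $j=1$ and choose $\tau\le1/2$ so that $V^*=V'$. Theorem~\ref{thm:rate}(b) gives $T_t\le W-c+o_P(1)$ for some $c>0$, so efficiency fails.

Suppose next that $\min(s,k)L\ge c_0\sqrt n$ along a subsequence, with $c_0>0$. We use weak confounders, as in \cite{CG}. Take a set $J$ of size $\lceil c_0\sqrt n/L\rceil$, and let
\[
\Sigma=I_p,\qquad\tau=1/2,\qquad\theta^*=0,\qquad a=\gamma^*=(\delta\ell/2)\one_J .
\]
Then $\|a\|_1\to0$, so these parameters belong to the class. W.h.p.\ all entries of $Z^TZ/n-I_p$ are $O(\ell)$, which gives $\|Z^TZa\|_\infty\le(\delta/2+o(1))n\ell$. Hence $\|Z^T(Za+\xi)\|_\infty$ and $\|Z^Ty_u\|_\infty$, for $|u|\le\delta$, are smaller than $A_0n\ell$. Thus $\ah=0$ and $\gh_\lambda(y_u)=0$. Moreover,
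\[
z^TY=\|Za\|^2+(Za)^T(w+\xi)+\xi^Tw=\sqrt n\,\big(c_0\delta^2/4+W+o_P(1)\big).
\]
In particular $X^TY=o_P(n\ell)$, so the initial Lasso vanishes. For every $t\ge1$ we then have $u_t=z^TY/\|z\|^2$, that is, $T_t=W+c_0\delta^2/4+o_P(1)$. This completes (a).

In (b), $\|\alpha^*\|_1\le\sqrt{\kappa k}$, so $V^*\le CkL$ and sufficiency follows from (a). The example just given shows that $kL=o(\sqrt n)$ is necessary. Under that condition, Theorem~\ref{thm:rate}(b) with $j=k$ and $\tau=1/2$ shows that $\sqrt{kL}\,(s/n)^t\to0$ is necessary. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}
The function $g_\lambda$ is continuous. By Lemma~\ref{lem:lin}(d), w.h.p.\ it has a zero, and all its zeros lie in $(-\delta,\delta)$. At any zero $u$, equation \eqref{eq:rec} and Lemma~\ref{lem:lin}(c) give
\[
|D_0u-z^Tw/n|\le C\eta|u|+o_P(n^{-1/2}).
\]
Since $\eta\to0$, the claims follow from Lemma~\ref{lem:lin}(a). \qed

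\subsection{Proof of Proposition~\ref{prop:shrink} and of \eqref{eq:ex2}}\label{sec:pfprop}
Here $s/n=o(n^{-1/2})$. By \eqref{eq:rec} and Lemma~\ref{lem:lin}(a)--(c), uniformly in $|u|\le\delta$ and $\lambda\in\Lambda$,
\[
g_\lambda(u)=\frac{\|z\|^2}n\Big\{\frac{W+o_P(1)}{\sqrt n}-u\Big\}.
\]
Taking $u=u_0$ proves the second claim. By \eqref{eq:kkt}, $\|z\|^2/(nD)=1-\rh$, so
\[
T_{t+1}=\rh\,T_t+(1-\rh)\big(W+o_P(1)\big)\qquad\text{whenever }|u_t|\le\delta .
\]
This is a convex combination. Hence w.h.p.\ the iterates stay in $[-\delta,\delta]$, and the accumulated error is $o_P(1)$. This proves the first claim.

In Example 2, $Y=w+\tau\theta^*\xi\in\Cc$. Also, w.h.p.,
\[
|X^TY|\le(1-\delta)A_0n\ell+|\xi^Tw|+\delta\ell\|\xi\|^2<A_0n\ell .
\]
So the initial Lasso is zero. Finally, Lemma~\ref{lem:lin}(a) and (b) give $\rh/(1-\rh)=n\lambda_x\|\widehat a\|_1/\|z\|^2=(1+o_P(1))\lambda_x/\tau$. \qed

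\subsection{Proof of Lemma~\ref{lem:lasso}}
Multiplying the KKT conditions by $h$ gives
\[
\|Zh\|^2/n\le(1-\delta)\lambda\|h\|_1+\lambda\big(\|b\|_1-\|b+h\|_1\big).
\]
The last bracket is at most $\|h_J\|_1-\|h_{J^c}\|_1+2\|b_{J^c}\|_1$. Therefore
\[
\|Zh\|^2/n+\delta\lambda\|h\|_1\le2\lambda\|h_J\|_1+2\lambda\|b_{J^c}\|_1 .
\]
By (E1), $\|h_J\|_1\le C\sqrt{|J|}\,\|Zh\|/\sqrt n+o(1)\|h\|_1$. Absorb the second term on the left, and apply $2xy\le x^2/2+2y^2$ to the first. \qed

\subsection{Proof of Lemma~\ref{lem:stein}}
Let $\epsilon\in\Cc$. Every index $i$ in the support of $\gh_\lambda(\mu+\epsilon)$ satisfies $|Z_i^TF(\epsilon)|\ge\delta A_0n\ell$. If $J$ is a set of at most $n/L$ such indices, (E2) gives
\[
c|J|nL\le\|Z_J^TF(\epsilon)\|^2\le Cn\bar sL .
\]
As $\bar s=o(n/L)$, the whole support has size at most $C\bar s$.

Let $\widetilde F(\epsilon)$ be $F$ evaluated at the projection of $\epsilon$ onto $\Cc$. This map is piecewise affine and $1$-Lipschitz, and $\|\widetilde F\|^2\le\bar sL$ everywhere. Since $F(\epsilon)=Z\gh_\lambda(\mu+\epsilon)-\mu$, its values lie in the finite union of the affine spaces $\mathrm{span}(Z_J)-\mu$ with $|J|\le C\bar s$. On each affine piece, its Jacobian $\Gamma$ thus has norm at most one and range in one of the spaces $\mathrm{span}(Z_J)$. By (E1), $Z_J^TZ_J\succeq cnI$. Hence
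\[
|\mathrm{tr}\,\Gamma|\le C\bar s,\qquad\|\Gamma^T\epsilon\|\le\|P_J\epsilon\|\le C\sqrt{\bar s/n}\,\|Z^T\epsilon\|_\infty .
\]

Now take $\epsilon=w-u\xi$ and $\zeta=\xi+uw$. These are independent $\mathcal N(0,(1+u^2)I_n)$ vectors, and
\[
(1+u^2)\,\xi^T\widetilde F(\epsilon)=\zeta^T\widetilde F(\epsilon)-uH(\epsilon),\qquad\text{where }H(\epsilon)=\epsilon^T\widetilde F(\epsilon).
\]
Given $\epsilon$, the first term is centred normal with variance at most $2\bar sL$. It is at most $C\sqrt{\bar s}L$ in absolute value, except with probability $p^{-21}$.

Stein's identity gives $|\E H|=(1+u^2)|\E\,\mathrm{tr}\,\Gamma|\le C\bar s$. The Maurey--Pisier inequality \cite{P} states that, for a locally Lipschitz function of a Gaussian vector with bounded covariance and $r\ge2$,
\[
\big(\E|H-\E H|^r\big)^{1/r}\le C\sqrt r\,\big(\E\|\nabla H\|^r\big)^{1/r}.
\]
Take $r=21L$. We have $\nabla H=\widetilde F+\Gamma^T\epsilon$ and $(\E\|Z^T\epsilon\|_\infty^r)^{1/r}\le Cp^{1/r}\sqrt{rn}\le C\sqrt{nL}$. The right side of the last display is therefore at most $C\sqrt{\bar s}L$. By Markov's inequality, $|H|\le C(\bar s+\sqrt{\bar s}L)$ except with probability $e^{-r}=p^{-21}$. Since $\widetilde F=F$ on $\Cc$, the lemma follows. \qed

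\subsection{Proof of Lemma~\ref{lem:explicit}}
We exhibit a solution of the KKT conditions, following the witness method of \cite{Wa}. Write $\epsilon=w-u\xi$. The vector $b=\gamma^*-ua$ is supported on $S$, where its entries are at most $-2$. Define $h$, supported on $S$, by
\[
h_S=(Z_S^TZ_S)^{-1}(Z_S^T\epsilon+n\lambda\one).
\]
By (E1), $\|h\|\le C\sqrt s\,\ell\to0$, so $b+h$ is negative on $S$. Its residual is $Q\epsilon-\lambda v$, whose inner product with each column in $S$ is $-n\lambda$.

The columns outside $S$ are independent of $(Z_S,w,\xi)$, and $\|v\|^2\le Cns$. So w.h.p., for all $i\notin S$,
\[
|Z_i^TQw|,\ |Z_i^TQ\xi|\le\sqrt2(1+\delta)n\ell,\qquad|Z_i^Tv|\le C\sqrt{nsL}=o(n).
\]
Hence $|Z_i^T(Q\epsilon-\lambda v)|<n\lambda$ for all $|u|\le\delta$ and $\lambda\in\Lambda$. This proves \eqref{eq:res}.

For $|u|\le\delta$, the coefficient $\theta=(2+u)/\tau$ is positive. The one remaining KKT condition of the initial Lasso is thus $X^TR_{\lambda_0}(y_u)=n\lambda_0$. By \eqref{eq:model}, it is equivalent to
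\[
\xi^TR_{\lambda_0}(y_u)=n\lambda_0(1+\|\alpha^*\|_1)/\tau=(\lambda_0/\ell)\sqrt{nV^*}.
\]
Inserting \eqref{eq:res} and solving gives the right side of \eqref{eq:u0}. Now $\xi^TQw=O_P(\sqrt n)$, $\ell\,\xi^Tv=O_P(\sqrt{sL})$ and $\xi^TQ\xi=n(1+o_P(1))$. The solution is therefore $-(1+o_P(1))(\lambda_0/\ell)\sqrt{V^*/n}$. It lies in $[-\delta,\delta]$ w.h.p., so it equals $u_0$ by uniqueness. Finally,
\[
\xi^Tf_\lambda(u)=\xi^TP_Sw-u\|P_S\xi\|^2+\lambda\xi^Tv=-u|S|+O_P(\sqrt{sL}),
\]
and $sL=o(n)$. \qed

\subsection{Proof of Lemma~\ref{lem:lin}}
\paragraph{Parts (a) and (b).} We have $\widehat a=\gh_{\lambda_x}(Za+\xi)$ and $z-\xi=-Z(\widehat a-a)$. Lemma~\ref{lem:lasso} with $J=\emptyset$ gives
\[
\|z-\xi\|^2/n+\ell\|\widehat a-a\|_1\le C\ell\|a\|_1\le Cq .
\]
In case (S), taking for $J$ the support of $a$ bounds the left side by $Ck\ell^2=o(n^{-1/2})$. So $\|z-\xi\|^2=o_P(n)$ in both cases. Part (a) follows, because $z$ is independent of $w$ and $|D-D_0|=|z^TZa|/n\le\lambda_x\|a\|_1$.

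For (b), note that $|D_0-\|z\|^2/n|\le\lambda_x\|\widehat a-a\|_1$. For $|u|\le\delta$ we also have $\|Z^Tf_\lambda(u)\|_\infty\le2n\lambda$, whence $|(z-\xi)^Tf_\lambda(u)|\le2n\lambda\|\widehat a-a\|_1\le CkL$.

\paragraph{Part (c).} Put $b_u=\gamma^*-ua$ and $h=\gh_\lambda(y_u)-b_u$, so that $f_\lambda(u)=Zh$. In case (D), apply Lemma~\ref{lem:lasso} with $J$ the support of $\gamma^*$. This gives
\[
|z^TZh|/n\le\lambda_x\|h\|_1\le C(s\ell^2+q|u|),
\]
which suffices.

In case (S), part (b) reduces the claim to showing that w.h.p.
\begin{equation}\label{eq:unif}
|\xi^Tf_\lambda(u)|\le C\big(|u|(s+k)+\sqrt{s+k}\,L\big)\qquad\text{for all }|u|\le\delta,\ \lambda\in\Lambda,
\end{equation}
since $k=o(\sqrt n)$ and $(s+k)L^2=o(n)$. The vector $a$ may be arbitrarily large, so we truncate before discretizing. Let $\bar b_u$ be $b_u$ with its entries clipped to $[-n,n]$. By Lemma~\ref{lem:lasso}, $\|h\|_\infty\le C(s+k)\ell<n$, so $\bar b_u+h$ and $b_u+h$ have the same signs. The KKT conditions then show that
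\[
R_\lambda(y_u)=R_\lambda(\bar y_u),\qquad\text{where }\bar y_u=Z\bar b_u+w-u\xi\ \text{ and }\ \|\bar y_u\|\le n^{5/2}.
\]
Each coordinate of $\bar b_u$ is monotone in $u$. Hence the curve $u\mapsto(u,\bar b_u)$ has $\ell_1$-length at most $2+2n(s+k)\le n^2$. Its product with $\Lambda$ has a non-random net of mesh $n^{-5}$ with at most $4n^{12}$ points. By Lemmas~\ref{lem:lasso} and~\ref{lem:stein}, with $\bar s=C(s+k)$, the bound \eqref{eq:unif} holds w.h.p.\ on the net.

The map $R_\lambda$ is $1$-Lipschitz and fixes the origin, and $R_{x\lambda}(y)=xR_\lambda(y/x)$ for $x>0$. Thus $\|R_{\lambda'}(y)-R_\lambda(y)\|\le2|\lambda'/\lambda-1|\,\|y\|$. Moving to the nearest point of the net therefore changes $\xi^Tf_\lambda(u)$ by at most one. This proves \eqref{eq:unif}.

\paragraph{Part (d).} Let $|u|\ge\delta$ and $\sigma=\mathrm{sign}(u)$. Write $y_u=Zb'+Zb''+w-uz$, where
\[
(b',b'')=\big(\gamma^*-ua,\ -u(\widehat a-a)\big)\ \text{ in case (S)},\qquad(b',b'')=(\gamma^*,\ -u\widehat a)\ \text{ in case (D)}.
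\]
In both cases, $\|b'\|_0L=o(n)$ and $\lambda\|b''\|_1=|u|\,o_P(1)$. Put $r=R_\lambda(y_u)$ and $r'=R_\lambda(xZb'+w-\sigma\delta\xi)$, where $x>0$.

The bound of Lemma~\ref{lem:lasso} for the second Lasso problem does not depend on $x$. For large $x$, its solution thus has the signs of $b'$ on the support of $b'$. Fixing such an $x$, we have
\[
\langle Zb',r'\rangle=n\lambda\|b'\|_1\ge\langle Zb',r\rangle,\qquad\|r'-(w-\sigma\delta\xi)\|^2=o(n).
\]
Since $r$ is the projection of $y_u$ onto a convex set containing $r'$,
\begin{align*}
0\le\langle y_u-r,\,r-r'\rangle&\le2n\lambda\|b''\|_1+\langle w-r,\,r-r'\rangle-u\,z^T(r-r')\\
&\le2n\lambda\|b''\|_1+\tfrac14\|w-r'\|^2-u\,z^T(r-r').
\end{align*}
Here $\|w-r'\|^2/n=\delta^2+o_P(1)$ and $z^Tr'/n=-\sigma\delta+o_P(1)$. Dividing by $n|u|$ gives
\[
\sigma g_\lambda(u)\le-\delta+\frac{\delta^2}{4|u|}+o_P(1)\le-\frac{3\delta}4+o_P(1),
\]
uniformly in $u$ and $\lambda$. \qed

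\section{Discussion}\label{sec:disc}
For Gaussian designs, repeating the de-biasing step changes the exponents at which inference is possible. With a known, well-conditioned covariance, the iteration of \cite{Y} attains the best sparsity exponent available to the linear schemes of Theorem~\ref{thm:lower}. The proof also shows what any improvement must do. A linear scheme in effect approximates $1/(1-|S|/n)$ by a polynomial of degree $t-1$, whereas the adjustment of \cite{BZ} estimates this number from the response.

Several questions remain. The condition $p\ge n^2$ is used only in Step 4 of the proof of Theorem~\ref{thm:lower}, and we do not know whether better scores exist when $p$ is closer to $n$. For $t\ge2$, we do not know whether inconsistent intermediate iterates can help. Our results also leave out penalties at or below the universal level, as well as the sub-Gaussian designs and vector parameters that \cite{Y} allows.

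\end{document}
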